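# The boundary layer of generalized sampling and a pointwise stability barrier for reconstructions from Fourier coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise analytic function with known jump locations can be recovered from $m$ Fourier coefficients by fitting piecewise polynomials of degree $n$. This procedure, generalized sampling, is unstable once $n^2/m$ is large. We ask where the instability is located. For $\sqrt m\ll n\ll m$ we show that it is confined to boundary layers at the jumps, and we find their widths. For an analytic, nonperiodic function the width is $(3\sqrt3/\pi^2+o(1))\,n^2/m^2$.

Letting the degree vary with position gives a stable linear reconstruction whose error at distance $d$ from the jumps is $\mathcal O(\exp(-cm\sqrt{d+1/m}))$. This improves on both the rate $\exp(-c\sqrt m)$ of generalized sampling and the rate $\exp(-cmd)$ of adaptive filters. Apart from the value of $c$, no method with bounded pointwise condition number does better. When $1/m\ll d\ll1$, we also determine the optimal constant in the exponent for functions bounded in given Bernstein ellipses.

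## 1 Introduction

The Fourier series of a piecewise analytic function suffers from the Gibbs phenomenon. Generalized sampling removes it by fitting a piecewise polynomial of degree $n$ to the first $m$ coefficients. The fit is stable when $m$ is a sufficiently large multiple of $n^2$, and the error is then root-exponentially small in $m$ [2, 7]. No stable method converges faster in the $\mathrm L^2$ norm [4].

Adcock and Hansen [3] extended this framework by measuring the reconstruction in a different norm from the samples. They used Jacobi weights, which can emphasize or suppress the neighbourhoods of the jumps. Every such weight led to a sampling rate that is at least quadratic. The weights were meant to detect behaviour near the jumps, but a weighted norm records only the size of an instability and not its position. This suggests the following question.

**Problem 1.1.** *Let $x$ lie at distance $d$ from the nearest jump. How large can $n$ be before the reconstructed value at $x$ ceases to depend stably on the data? What accuracy can a stable method attain at $x$?*

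### 1.1 Piecewise polynomials and the critical degree

Fix $-1=x_0<x_1<\dots<x_{l+1}=1$, where $l\ge0$, and let $I_r=(x_r,x_{r+1})$. Functions are complex-valued and extended $2$-periodically. Thus $\pm1$ counts as a jump, and indices are read modulo $l+1$. We write $d(x)=\min_r|x-x_r|$ and consider only points with $d(x)>0$. The norm of $\mathrm L^2(-1,1)$ is $\|\cdot\|$. Let

$$
\hat f_j=\frac1{\sqrt2}\int_{-1}^1f(x)e^{-ij\pi x}\,dx,\qquad \mathcal P_mf(x)=\frac1{\sqrt2}\sum_{|j|\le m/2}\hat f_je^{ij\pi x},\qquad \omega=\frac{\pi m}2 .
$$

The *condition number* of a map $R:\mathrm L^2(-1,1)\to\mathbb C$, linear or not, is the least $K$ such that

$$
|R(f)-R(g)|\le K\sqrt m\,\|\mathcal P_m(f-g)\|\qquad\text{for all }f,g .
$$

If $K$ is finite, then $R$ uses only the given coefficients. With this normalization the Fourier sum $f\mapsto\mathcal P_mf(x)$ has $K\le1$.

Fix proportions $\nu_0,\dots,\nu_l>0$. For real $n>0$, let $\mathrm T_n$ consist of the functions whose restriction to each $I_r$ is a polynomial of degree at most $\nu_rn$. Let $\mathcal F_{n,m}f$ be the minimizer of $\|\mathcal P_m(f-\phi)\|$ over $\phi\in\mathrm T_n$, when it is unique. Since $\mathcal F_{n,m}$ fixes $\mathrm T_n$ and $\|\mathcal P_m\mathcal F_{n,m}f\|\le\|\mathcal P_mf\|$, the condition number of $f\mapsto\mathcal F_{n,m}f(x)$ is

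$$
\Lambda_{n,m}(x)=m^{-1/2}\sup\{|\phi(x)|:\phi\in\mathrm T_n,\ \|\mathcal P_m\phi\|\le1\}.
$$

No method that is exact on $\mathrm T_n$ has a smaller condition number at $x$.

Put $b_r=\nu_r^2/|I_r|$ and

$$
\Psi(a,b)=\min_{0<t<1}\frac1{2t}\left(\frac a{1-t}+\frac b{1+t}\right),\qquad\text{so that}\quad\Psi(a,a)=\frac{3\sqrt3}2a .
$$

Let $\psi(x)=\Psi(b_r,b_{r-1})$ on the left half of $I_r$, and $\psi(x)=\Psi(b_r,b_{r+1})$ on the right half. The *critical degree* is

$$
N_m(x)=\omega\sqrt{d(x)/\psi(x)} .
$$

Positive constants $c,C,\kappa,d_0,m_0$ may depend on the jumps, on $\nu$, and on the parameters named in a statement. They never depend on $m$, $n$, $x$ or the function.

### 1.2 Key results

**Theorem 1.2.** *Let $0<\eta<1$. There are constants $c,C,\kappa,d_0,m_0$ such that the following hold for $m\ge m_0$.*

*(i) We have $\Lambda_{n,m}(x)\le C$ whenever*

$$
n\le n(x):=\max\big\{\sqrt\omega,\ \min\{(1-\eta)N_m(x),\ \kappa\omega\}\big\}.
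$$

*(ii) We have $\Lambda_{n,m}(x)\ge e^{cmd(x)}$ whenever $n\ge(1+\eta)N_m(x)$ and $C/m\le d(x)\le d_0$.*

For $\sqrt m\ll n\ll m$, the unstable layer therefore has width $(1+o(1))\psi\,n^2/\omega^2$. If $l=0$ and $\nu_0=1$, this is

$$
\left(\frac{3\sqrt3}{\pi^2}+o(1)\right)\frac{n^2}{m^2}.
$$

A polynomial of degree $n$ oscillates with frequency up to about $n/\sqrt{2d}$ at distance $d$ from an endpoint. Equating this with $\omega$ would predict the width $2n^2/(\pi^2m^2)$. The true layer is wider by the factor $3\sqrt3/2$. In general, its width also depends on the degree used on the *other* side of the jump.

The reconstruction of [3] minimizes $\|\mathcal P_m(f-\phi)\|_w$ for a piecewise Jacobi weight $w$. Up to powers of $m$, it has the same layer.

**Corollary 1.3.** *Let $w$ be a piecewise Jacobi weight with exponents greater than $-1$. For $m\ge m_0$ and $n\le\kappa\omega$, the weighted reconstruction has condition number at $x$ between $\Lambda_{n,m}(x)$ and $m^C\Lambda_{n,m}(x)$.*

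We now turn to accuracy. Fix $\rho_r>1$. Let $\mathcal A$ be the class of functions $f$ such that each $f|_{I_r}$ extends analytically, with modulus at most $1$, to the interior of the Bernstein ellipse with foci $x_r,x_{r+1}$ and parameter $\rho_r$. In the next three statements we take $\nu_r=1/\log\rho_r$.

**Theorem 1.4.** *Let $0<\eta<1$ and $m\ge m_0$. There is a linear operator $\mathcal R_m$ with $\|\mathcal R_mf\|\le C\|\mathcal P_mf\|$ for all $f\in\mathrm L^2(-1,1)$, such that*

$$
|f(x)-\mathcal R_mf(x)|\le C\sqrt m\,e^{-n(x)}\le C'\exp\big(-cm\sqrt{d(x)+1/m}\big),\qquad f\in\mathcal A .
$$

*The condition number of $f\mapsto\mathcal R_mf(x)$ is at most $C$ for every $x$, and at most $1$ if $d(x)\ge C/m$.*

Let $\mathcal E_m(x;K)$ be the infimum of $\sup_{f\in\mathcal A}|f(x)-R(f)|$ over all maps $R$ with condition number at most $K$.

**Theorem 1.5.** *(i) For each $K\ge1$ there is $C_K$ such that, for all $m$ and $x$,*

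$$
\mathcal E_m(x;K)\ge\exp\big(-C_Km\sqrt{d(x)+1/m}\big).
$$

*(ii) Let $0<\eta<1$. If $C/m\le d(x)\le d_0$ and $K\le e^{cmd(x)}$, then*

$$
\mathcal E_m(x;K)\ge\exp\big(-(1+\eta)N_m(x)\big).
$$

Since $\eta$ is arbitrary, these two theorems immediately give the exact exponent.

**Corollary 1.6.** *Let $x$ and $K\ge1$ vary with $m$ so that $d(x)\to0$, $md(x)\to\infty$ and $\log K=o(md(x))$. Then $\mathcal E_m(x;K)=\exp(-(1+o(1))N_m(x))$. In particular, for $l=0$,*

$$
\mathcal E_m(x;K)=\rho_0^{-(\pi3^{-3/4}+o(1))\,m\sqrt{1-|x|}} .
$$

### 1.3 Relation to previous work

The quadratic sampling rate was established in [2, 7] and extended in [1, 3]. The global barrier is due to Adcock, Hansen and Shadrin [4], following Platte, Trefethen and Kuijlaars [10]. We use their scheme of testing an arbitrary method on a badly behaved polynomial. We also use the idea in [4] of building such a polynomial from a Chebyshev polynomial in the reciprocal frequency.

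Stable exponential convergence away from the jumps is obtained by filters and mollifiers [8, 13]. Up to algebraic factors, Tadmor and Tanner [14] obtained the error $\exp(-c\sqrt{md})$, and Tanner [15] improved it to $\exp(-cmd)$. Together with generalized sampling, this gives the exponent $\max\{\sqrt m,md\}$, the best previous one known to us. Theorem 1.4 improves its order throughout $1/m\ll d\ll1$. At $d=m^{-1/2}$, for example, the exponent rises from $m^{1/2}$ to $m^{3/4}$. Unlike filters, our method assumes that the jumps are known exactly.

The closest analogue of Theorem 1.2 concerns point values. Rakhmanov [11] showed that a polynomial of degree $n$ bounded at $m$ equispaced points is controlled on $|x|<\sqrt{1-n^2/m^2}$. For $n\ll m$ this corresponds to a layer constant $1/2$, against $3\sqrt3/\pi^2\approx0.526$ here. Fourier data require a different argument, because each coefficient mixes the contributions of all the jumps.

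Two further devices are borrowed. The proof of Lemma 2.2 adapts the contour analysis of sinc–Gaussian sampling in [12]. The operator $\mathcal R_m$ uses the classical subtraction of a piecewise polynomial, as in [6].

## 2 Stability outside the boundary layer

Throughout this section we put $\lambda=n^2/\omega$ and assume

$$
\sqrt\omega\le n\le\kappa\omega,
$$

where $\kappa$ is decreased whenever necessary. Thus $1\le\lambda\le\kappa^2\omega$, and $\omega$ is large.

### 2.1 Separating the jumps

For $\phi\in\mathrm T_n$, let $[\phi](x)=\phi(x^+)-\phi(x^-)$ and

$$
q_r(\xi)=\sum_{k\ge0}[\phi^{(k)}](x_r)\,(i\xi)^{-k-1}.
$$

Integration by parts gives

$$
\sqrt2\,\hat\phi_j=\sum_{r=0}^le^{-i\pi jx_r}q_r(\pi j),\qquad j\ne0. \tag{2.1}
$$

When working at the jump $x_r$, we write $b^+=b_r$ and $b^-=b_{r-1}$.

**Lemma 2.1.** *For $\xi\neq0$ with $\pm\operatorname{Im}\xi\ge0$,*

$$
|q_r(\xi)|\le\frac{Cn}{|\xi|}\|\phi\|\exp\left(b^\pm n^2\frac{|\operatorname{Im}\xi|}{|\xi|^2}+\frac{Cn}{|\xi|}+\frac{Cn^3}{|\xi|^2}\right).
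$$

*Proof.* Let $L=|I_r|$. The Legendre polynomial $P_k(1-2(x-x_r)/L)$, placed to the right of $x_r$, contributes $(i\xi)^{-1}y_k(2i/(L\xi))$ to $q_r$. Here

$$
y_k(v)=\sum_{j=0}^k\frac{(k+j)!}{(k-j)!\,j!}\left(\frac v2\right)^j=\prod_{j=1}^k(1+\zeta_jv)
$$

is the Bessel polynomial. Its zeros have modulus greater than $1/(k+2/3)$ [5], so $|\zeta_j|\le k+1$. Also $\sum\zeta_j=k(k+1)/2$. The inequality $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$ gives

$$
\log\left|y_k\!\left(\frac{2i}{L\xi}\right)\right|\le\frac{k(k+1)}L\frac{\operatorname{Im}\xi}{|\xi|^2}+\frac{2k(k+1)^2}{L^2|\xi|^2}.
$$

To the left of $x_r$ the same holds with $-\xi$ in place of $\xi$ and $L=|I_{r-1}|$. Expand both pieces of $\phi$ in Legendre polynomials and apply the Cauchy–Schwarz inequality. ∎

For $0<y<2$, let $k_y(\xi)=e^{i\xi y}/(e^{2i\xi}-1)$. If $\operatorname{Re}\xi\in\pi(\mathbb Z+\frac12)$ or $|\operatorname{Im}\xi|\ge1$, then

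$$
|k_y(\xi)|\le2e^{-y^\pm|\operatorname{Im}\xi|}\quad(\pm\operatorname{Im}\xi\ge0),\qquad y^+=y,\quad y^-=2-y. \tag{2.2}
$$

The residue of $k_y$ at $\pi j$ is $e^{i\pi jy}/(2i)$. Hence the integral $\frac1\pi\oint Gk_y\,d\xi$ of an analytic function $G$ equals the sum of $G(\pi j)e^{i\pi jy}$ over the enclosed points $\pi j$.

The next lemma extracts each $q_r$ from the sum (2.1).

**Lemma 2.2.** *Let $0<\epsilon\le\frac14$ and $A>0$. For real $\xi_0$ with $\epsilon\omega\le|\xi_0|\le(1-\epsilon)\omega$,*

$$
|q_r(\xi_0)|\le C\frac n\omega\big(\|\mathcal P_m\phi\|+e^{-A\lambda}\|\phi\|\big).
$$

*Proof.* By continuity we may assume $\xi_0\notin\pi\mathbb Z$. Let $h=\epsilon\omega/8$. Choose $\xi_1<\xi_0<\xi_2$ with $\xi_1,\xi_2\in\pi(\mathbb Z+\frac12)$ at distances between $2h$ and $3h$ from $\xi_0$. On the rectangle $\Pi=[\xi_1,\xi_2]+i[-h,h]$, Lemma 2.1 gives

$$
|q_s|\le C\frac n\omega e^{C_1\lambda}\|\phi\|\qquad\text{for every }s.
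$$

Put $\beta=2(A+C_1)\lambda/h$. For small $\kappa$ we have $\beta\le\frac12\min_s|I_s|$. Let $W(\xi)=\exp(-\beta(\xi-\xi_0)^2/(2h))$. If $\beta\le y\le2-\beta$, then (2.2) shows that $|Wk_y|\le2e^{-\beta h/2}$ on $\partial\Pi$. The residue theorem therefore gives

$$
\Sigma_s(y):=\sum_{\xi_1<\pi j<\xi_2}\frac{q_s(\pi j)W(\pi j)}{\pi j-\xi_0}e^{i\pi jy}=-2i\,q_s(\xi_0)k_y(\xi_0)+\mathcal O(E),
$$

where $E=(n/\omega)e^{-A\lambda}\|\phi\|$. The function $\Sigma_s$ is $2$-periodic. Evaluate

$$
\frac1{2i}\Big(e^{-i\beta\xi_0}\Sigma_s(y+\beta)-e^{i\beta\xi_0}\Sigma_s(y-\beta)\Big)
$$

at $y=x_r-x_s$ modulo $2$. For $s\ne r$ the two main terms cancel. For $s=r$ they involve $k_\beta$ and $k_{2-\beta}$, and they add up to $q_r(\xi_0)$. Summing over $s$ and using (2.1), we obtain

$$
q_r(\xi_0)=\sqrt2\sum_{\xi_1<\pi j<\xi_2}\hat\phi_je^{i\pi jx_r}W(\pi j)\frac{\sin\beta(\pi j-\xi_0)}{\pi j-\xi_0}+\mathcal O(E).
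$$

Only indices $|j|\le m/2$ occur. By Parseval's identity, the squares of the last factor sum to $\beta$ over $j\in\mathbb Z$. Since $\beta\le Cn^2/\omega^2$, the Cauchy–Schwarz inequality completes the proof. ∎

### 2.2 Growth at complex frequencies

Put $\bar b=(b^++b^-)/2$ and $b'=(b^+-b^-)/2$. For $0<\theta\le1$, define

$$
H_\theta(z)=\bar b\operatorname{Re}\sqrt{\theta^{-2}-z^{-2}}+b'\frac{\operatorname{Im}z}{|z|^2},
$$

with the principal square root. This function is harmonic off $[-\theta,\theta]$, including at infinity, and it vanishes on $[-\theta,\theta]\setminus\{0\}$. Since $\operatorname{Re}\sqrt{\theta^{-2}-u^2}\ge|\operatorname{Im}u|$,

$$
H_\theta(z)\ge b^\pm\frac{|\operatorname{Im}z|}{|z|^2}\qquad(\pm\operatorname{Im}z\ge0). \tag{2.3}
$$

At a real point $s$ with $0<|s|<1$, the normal derivatives of $H_1$ into the upper and lower half-planes are

$$
\sigma_r^\pm(s)=\frac1{s^2}\left(\frac{\bar b}{\sqrt{1-s^2}}\pm b'\right).
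$$

The substitution $t=\sqrt{1-s^2}$ shows that

$$
\min_s\sigma_r^\pm(s)=\Psi(b^\pm,b^\mp). \tag{2.4}
$$

**Proposition 2.3.** *(a) There is $C_0$ such that $\|\phi\|\le e^{C_0\lambda}\|\mathcal P_m\phi\|$ for all $\phi\in\mathrm T_n$.*

*(b) Let $S\subset(0,1)$ be compact and let $\delta>0$. For $\phi\in\mathrm T_n$, $|s|\in S$ and $t\ge0$,*

$$
|q_r(\omega(s\pm it))|\le C\frac n\omega\|\mathcal P_m\phi\|\exp\big(\lambda t(\sigma_r^\pm(s)+\delta)\big).
$$

Part (a), an estimate of the type conjectured in [4, (3.9)], serves here as a step towards (b). It also shows that $\mathcal F_{n,m}$ is well defined.

*Proof.* Let $\phi\neq0$, and take $\epsilon$ and $A$ as in Lemma 2.2. Put

$$
\theta=1-\epsilon,\qquad D=\|\mathcal P_m\phi\|+e^{-A\lambda}\|\phi\|,\qquad X=\max\{1,\|\phi\|/D\}.
$$

The function $Q(z)=\omega z\,q_r(\omega z)/n$ is a polynomial in $1/z$. On the two real slits $\epsilon\le|z|\le\theta$, Lemma 2.2 gives $|Q|\le CD$. On the circle $|z|=\epsilon$, Lemma 2.1 and (2.3) give $|Q|\le C\|\phi\|e^{\lambda+\lambda H_\theta}$ when $\kappa$ is small.

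Let

$$
B(z)=\operatorname{Re}\sqrt{\frac{z^2-\theta^2}{z^2-\epsilon^2}} .
$$

This function is positive and harmonic off the slits, and it vanishes on their interiors. On the circle, the fraction has real part $(\theta^2+\epsilon^2)/(2\epsilon^2)\ge1/(4\epsilon^2)$, so $2\epsilon B\ge1$ there. Apply the maximum principle to $\log|Q|-\lambda H_\theta$ in the slit exterior of the circle. This function is bounded above, so the two points $\pm\epsilon$ may be ignored. We obtain

$$
|Q(z)|\le CD\exp\big(\lambda H_\theta(z)+2\epsilon(\lambda+\log X)B(z)\big),\qquad|z|>\epsilon. \tag{2.5}
$$

For (a), take $\epsilon=\frac14$ and put $b_*=\max_rb_r$. For real $|z|\ge1$ we have $H_\theta\le2b_*$ and $B\le1$. Insert (2.5) into (2.1) and sum over $|j|>m/2$. This gives

$$
\|\phi\|\le D+C\sqrt\lambda\,e^{(2b_*+1)\lambda}DX^{1/2},
$$

and hence $X\le Ce^{(4b_*+3)\lambda}$. With $A=4b_*+4$ it follows that

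$$
\|\phi\|\le Ce^{(4b_*+3)\lambda}\|\mathcal P_m\phi\|+Ce^{-\lambda}\|\phi\|.
$$

This proves (a) for $\lambda\ge\lambda_0$, where $\lambda_0$ is a constant. For smaller $\lambda$, decrease $\kappa$ and use $\mathrm T_n\subseteq\mathrm T_{\sqrt{\lambda_0\omega}}$.

For (b), take $A=C_0$ and let $\epsilon$ be small. By (a), $D\le2\|\mathcal P_m\phi\|$ and $\log X\le C_0\lambda$. Thus (2.5) gives

$$
|Q|\le C\|\mathcal P_m\phi\|e^{\lambda\tilde H},\qquad\tilde H=H_\theta+2\epsilon(1+C_0)B.
$$

The function $\tilde H$ is positive and harmonic in each open half-plane. By the Herglotz representation, $\tilde H(s\pm it)/t$ is nonincreasing in $t>0$. Since $\tilde H(s)=0$, this quotient is at most the normal derivative of $\tilde H$ at $s$. As $\epsilon\to0$, that derivative tends to $\sigma_r^\pm(s)$ uniformly for $|s|\in S$. A sufficiently small $\epsilon$ gives (b). ∎

### 2.3 Comparison with a filter

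Given $0<\xi_1<\xi_2<\omega$, put $\tau(\xi)=(\xi-\xi_1)/(\xi_2-\xi_1)$. Let $\mathcal V$ be the de la Vallée Poussin filter that multiplies $\hat f_j$ by $1$, by $1-\tau(|\pi j|)$, or by $0$, according as $|\pi j|$ lies below, between, or above $\xi_1$ and $\xi_2$. Then

$$
\|\mathcal Vf\|\le\|\mathcal P_mf\|,\qquad\|\mathcal Vf\|_\infty\le\sqrt{(m+1)/2}\,\|\mathcal P_mf\|. \tag{2.6}
$$

**Proposition 2.4.** *Let $0<\eta<1$. Each half of each $I_r$ has such a filter $\mathcal V$, independent of $n$, with the following property. If $x$ lies in that half and $n\le(1-\eta)N_m(x)$, then*

$$
|\phi(x)-\mathcal V\phi(x)|\le C\sqrt m\,(md(x))^{-3/2}\|\mathcal P_m\phi\|,\qquad\phi\in\mathrm T_n .
$$

*Proof.* We treat the left half of $I_r$; the right half follows by reflection. Write $d=d(x)$ and $\psi=\psi(x)$. The hypothesis reads $\psi\lambda\le(1-\eta)^2\omega d$.

By (2.4), there is a nondegenerate closed interval $S\subset(0,1)$ on which $\sigma_r^+\le(1+\eta/4)\psi$. Take $\delta=\eta\psi/4$ in Proposition 2.3(b). Then

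$$
(\sigma_r^+(s)+\delta)\lambda/\omega\le(1-\eta)d,\qquad|s|\in S. \tag{2.7}
$$

Choose $\xi_1,\xi_2\in\omega S\cap\pi(\mathbb Z+\frac12)$ with $\xi_2-\xi_1\ge c\omega$.

Let $y_p\in(0,2)$ equal $x-x_p$ modulo $2$. The Fourier series of $\phi$ converges at $x$. By (2.1) and the residue theorem, the positive frequencies in $\phi(x)-\mathcal V\phi(x)$ contribute

$$
\frac1{2\pi}\sum_{p=0}^l\left(\int_{\xi_2+i\mathbb R}(\tau-1)\,q_pk_{y_p}\,d\xi-\int_{\xi_1+i\mathbb R}\tau\,q_pk_{y_p}\,d\xi\right),
$$

with both lines directed upwards. The other sides of the contours disappear in the limit, by (2.2) and $q_p(\xi)=\mathcal O(1/|\xi|)$.

At $\xi=\xi_i\pm it$, the factor $\tau$ or $\tau-1$ has modulus at most $Ct/\omega$. By (2.2) and Proposition 2.3(b),

$$
|q_pk_{y_p}|\le C\frac n\omega\|\mathcal P_m\phi\|\exp\Big(-t\big(y_p^\pm-(\sigma_p^\pm(\xi_i/\omega)+\delta)\lambda/\omega\big)\Big).
$$

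We have $y_r^+=d$, and (2.7) bounds the corresponding exponential by $e^{-\eta dt}$. Every other $y_p^\pm$ is at least $\max\{d,\frac12\min_s|I_s|\}$. Since $\lambda/\omega\le\kappa^2$, the other exponentials are at most $e^{-dt/2}$ for small $\kappa$.

The negative frequencies are treated in the same way on the lines $-\xi_i+i\mathbb R$. Integrating in $t$ gives

$$
|\phi(x)-\mathcal V\phi(x)|\le Cn\,\omega^{-2}d^{-2}\|\mathcal P_m\phi\|.
$$

The result follows from $n\le C\omega\sqrt d$. ∎

*Proof of Theorem 1.2(i).* The spaces $\mathrm T_n$ are nested, so it suffices to take $n=n(x)$. If $n(x)>\sqrt\omega$, then $md(x)\ge c$, and we apply Proposition 2.4 and (2.6). If $n(x)=\sqrt\omega$, we combine Proposition 2.3(a) with Nikolskii's inequality $\|\phi\|_\infty\le Cn\|\phi\|$. ∎

*Proof of Corollary 1.3.* The lower bound holds because the weighted method is exact on $\mathrm T_n$.

For the upper bound, let $g=\mathcal P_mg$. Then $\|g\|_\infty^2\le m\|g\|^2$, so $\|g\|_w^2\le Cm\|g\|^2$. Moreover, the set where $d(x)\le1/(4(l+1)m)$ carries at most half of $\|g\|^2$, and $w\ge m^{-C}$ off this set. The two norms of $g$ are therefore equivalent up to a power of $m$.

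The weighted minimizer $\phi$ satisfies $\|\mathcal P_m\phi\|_w\le\|\mathcal P_mf\|_w$. Hence $\|\mathcal P_m\phi\|\le m^C\|\mathcal P_mf\|$, as required. ∎

### 2.4 A reconstruction with position-dependent degree

We shall use two classical results of Bernstein, for an interval and its ellipse with parameter $\rho$.

- **(B1)** A polynomial of degree $k$ that is bounded by $1$ on the interval is bounded by $\rho^k$ in the ellipse.
- **(B2)** A function that is analytic and bounded by $1$ in the ellipse is approximated on the interval, to within $2\rho^{-k}/(\rho-1)$, by a polynomial of degree at most $k$.

*Proof of Theorem 1.4.* Where $n(x)=\sqrt\omega$, set $\mathcal R_mf(x)=\mathcal F_{\sqrt\omega,m}f(x)$. Elsewhere, set

$$
\mathcal R_mf(x)=\mathcal Vf(x)+\big[(\mathcal I-\mathcal V)\mathcal F_{n(x),m}f\big](x), \tag{2.8}
$$

where $\mathcal V$ is the filter of the half-interval containing $x$.

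On the first set, the $\mathrm L^2$ bound and the pointwise bound follow from Proposition 2.3(a) and Theorem 1.2(i). On the second set $md(x)\ge c$. There Proposition 2.4 bounds the last term of (2.8) by

$$
C\sqrt m\,(md(x))^{-3/2}\|\mathcal P_mf\|.
$$

Now $\int_{md\ge c}m\,(md(x))^{-3}dx\le C$, and only $2(l+1)$ filters occur. So (2.6) gives $\|\mathcal R_mf\|\le C\|\mathcal P_mf\|$. It also shows that the condition number at $x$ is at most

$$
\sqrt{(m+1)/(2m)}+C(md(x))^{-3/2}.
$$

This is bounded, and it is at most $1$ when $md(x)$ is large.

Finally, $\mathcal R_m\phi(x)=\phi(x)$ for all $\phi\in\mathrm T_{n(x)}$. Hence

$$
|f(x)-\mathcal R_mf(x)|\le C\sqrt m\inf_{\phi\in\mathrm T_{n(x)}}\|f-\phi\|_\infty .
$$

For $f\in\mathcal A$ the infimum is at most $Ce^{-n(x)}$, by (B2) and the choice $\nu_r=1/\log\rho_r$. Since $n(x)\ge cm\sqrt{d(x)+1/m}$, the theorem follows. ∎

With any other fixed proportions $\nu_r$, the same proof gives the rate $\exp(-cm\sqrt{d+1/m})$ with a different $c$. So the $\rho_r$ need not be known to achieve the optimal order.

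## 3 Instability inside the boundary layer

### 3.1 A model function

We first solve a scaled problem on the real line. In this section $\lambda$ is a large parameter, and $\hat\Phi(z)=\int\Phi(Y)e^{-izY}dY$.

**Lemma 3.1.** *Fix $b^+,b^->0$ and $0<\epsilon<1$. There is $\sigma_0>(1-\epsilon)\Psi(b^+,b^-)$ such that, for all large $\lambda$, some $\Phi\in\mathrm L^2(\mathbb R)$ has the following properties.*

*(i) On $\pm Y>0$, $\Phi$ agrees with an entire function $\Phi_\pm$ satisfying*

$$
|\Phi_\pm(Y)|\le\exp\big(C\lambda+2\sqrt{\lambda b^\pm}\,|\operatorname{Im}\sqrt{\pm Y}|\big),\qquad Y\in\mathbb C.
$$

*(ii) We have $|\hat\Phi|\le C\lambda^2$ on $[-1,1]$, and $|\hat\Phi|\le e^{C\lambda}$ on $\mathbb R$.*

*(iii) We have $|\Phi(\lambda\sigma_0)|\ge e^{c\lambda}$.*

*Proof.* Write $H=H_1$, and let $\sigma$ denote its upper normal derivative $\sigma_r^+$ from §2.2.

*Choice of a saddle point.* The function $\sigma$ is real analytic and nonconstant on $(0,1)$, and it has an interior minimum. Hence there are $0<s_1<s_2<1$ with $\sigma'(s_1)<0<\sigma'(s_2)$. By reflection across $(0,1)$,

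$$
\partial_sH(s+it)=t\sigma'(s)+\mathcal O(t^3),\qquad\partial_tH(s+it)=\sigma(s)+\mathcal O(t^2),
$$

uniformly on $[s_1,s_2]$. For each small $t>0$ we can therefore choose $s\in(s_1,s_2)$ with $\partial_sH(s+it)=0$. Set

$$
\zeta=s+it,\qquad\sigma_0=\partial_tH(s+it),\qquad h(v)=H(s+iv)-\sigma_0v\quad(v\ge0).
$$

For small $t$, we have $\sigma_0>(1-\epsilon)\Psi(b^+,b^-)$ by (2.4). The formula for $\sigma$ also gives $\sigma_0>\max\{b',0\}/s^2$.

The Herglotz representation has the form

$$
H(s+iv)=\int\frac{v\,d\mu(u)}{(s-u)^2+v^2},
$$

where $\mu\neq0$ is supported in $\{0\}\cup\{|u|\ge1\}$. Let $v_0=\min\{s_1,1-s_2\}$. The representation shows that $h''<0$ on $(0,v_0]$. It also shows that $H(s+iv)/v\le\sigma(s)-c_1$ for $v\ge v_0$, where $c_1>0$ is uniform for $s\in[s_1,s_2]$.

Fix $t<v_0$ so small that $|\sigma_0-\sigma(s)|\le c_1/2$. Then $h(v)\le-c_1v/2$ for $v\ge v_0$. Since $h(0)=0$ and $h'(t)=0$, the function $h$ has a unique global maximum at $t$. This maximum is positive and nondegenerate.

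*Construction.* Let

$$
Q(z)=\frac{z+\bar\zeta}{z^2-1}\,e^{i\lambda b'/z}\sinh^2\!\Big(\tfrac12\lambda\bar b\sqrt{1-z^{-2}}\Big).
$$

This function is analytic for $z\ne0$ and is $\mathcal O(1/|z|)$ at infinity. On $[-1,1]$ the squared hyperbolic sine becomes minus a squared sine. Hence $Q$ satisfies the bounds in (ii).

The function $E(u)=Q(1/u)/u$ is entire, and $|E(u)|\le e^{C\lambda}/(1+|u|)$ on $\mathbb R$. Apart from the factor $e^{i\lambda b'u}$, it has exponential type $\lambda\bar b$. By the Paley–Wiener theorem,

$$
Q(z)=\frac1z\int_{-\lambda b^-}^{\lambda b^+}g(v)e^{iv/z}\,dv,\qquad g\in\mathrm L^2,\quad\|g\|_{\mathrm L^1}\le e^{C\lambda}.
$$

Define

$$
\Phi_+(Y)=i\int_0^{\lambda b^+}g(v)J_0(2\sqrt{vY})\,dv,\qquad\Phi_-(Y)=-i\int_{-\lambda b^-}^0g(v)J_0(2\sqrt{vY})\,dv .
$$

The Hankel transform is unitary, so $\Phi\in\mathrm L^2(\mathbb R)$. Apply the identity

$$
\int_0^\infty J_0(2\sqrt{vY})e^{-pY}dY=p^{-1}e^{-v/p}\qquad(v>0,\ \operatorname{Re}p>0)
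$$

on each half-line, and let $p$ tend to $\pm iz$. This gives $\hat\Phi=Q$, and hence (ii). Property (i) follows from $|J_0(w)|\le e^{|\operatorname{Im}w|}$.

*Proof of (iii).* Since $\Phi$ is smooth near $\lambda\sigma_0$,

$$
2\pi\Phi(\lambda\sigma_0)=\lim_{R\to\infty}\int_{-R}^RQ(z)e^{i\lambda\sigma_0z}dz .
$$

The segment $[-s,s]$ contributes $\mathcal O(\lambda^2)$. By Jordan's lemma, the two remaining rays can be replaced by the vertical rays $\pm s+i[0,\infty)$.

On these rays write $\sinh^2(w/2)=(e^w-2+e^{-w})/4$. The last two terms contribute $\mathcal O(1)$, because $\sigma_0>\max\{b',0\}/s^2$. The first term gives the integrand

$$
\frac{z+\bar\zeta}{4(z^2-1)}e^{\lambda G(z)},\qquad G(z)=\bar b\sqrt{1-z^{-2}}+\frac{ib'}z+i\sigma_0z .
$$

Here $\operatorname{Re}G(\pm s+iv)=h(v)$ and $G'(\zeta)=0$.

On the right ray the amplitude is nonzero at $\zeta$. By Laplace's method, this integral has modulus $(c_2+o(1))\lambda^{-1/2}e^{\lambda h(t)}$ with $c_2>0$. On the left ray the amplitude is $\mathcal O(|v-t|)$, so the integral is $\mathcal O(\lambda^{-1}e^{\lambda h(t)})$. As $h(t)>0$, property (iii) follows. ∎

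### 3.2 From the model to piecewise polynomials

**Proposition 3.2.** *Let $0<\eta<1$ and $C/m\le d=d(x)\le d_0$. Put $n=(1+\eta)N_m(x)$. Then there is $\phi\in\mathrm T_n$ with*

$$
\phi(x)=1,\qquad\sqrt m\,\|\mathcal P_m\phi\|\le e^{-cmd},\qquad\|\phi\|_\infty\le e^{Cmd}.
$$

*Proof.* By reflection we may assume $x=x_r+d$. We use the coordinate $y$ centred at $x_r$. Apply Lemma 3.1 with $b^+=b_r$ and $b^-=b_{r-1}$, and set

$$
\omega'=(1+\epsilon)\omega,\qquad\lambda=\omega'd/\sigma_0,\qquad n'=\sqrt{\lambda\omega'} .
$$

Then $n'\le(1+\epsilon)(1-\epsilon)^{-1/2}N_m(x)$. Fix $\epsilon$ so small that $n'\le n/(1+\eta/2)$. Note that

$$
\lambda\asymp md\asymp n\sqrt d,\qquad c\sqrt m\le n\le Cm.
$$

In particular, $\lambda$ is large, and $\lambda/n$ is as small as we wish when $d_0$ is small.

For a constant $\gamma>0$ chosen below, let

$$
f_0(y)=\Phi(\omega'y)e^{-\gamma ny^2},
$$

and let $f_1$ be the $2$-periodization of $f_0$.

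*Approximation.* The Bernstein ellipse of $[0,|I_r|]$ with parameter $e^\tau$ is the image of the strip $|\operatorname{Im}\vartheta|\le\tau$ under $y=|I_r|\sin^2(\vartheta/2)$. Fix $0<\tau\le1$ with $2\sinh(\tau/2)\le(1+\eta/4)\tau$. By Lemma 3.1(i) and $b^+|I_r|=\nu_r^2$, on this ellipse

$$
|\Phi_+(\omega'y)e^{-\gamma ny^2}|\le\exp\big(C\lambda+C\gamma n+(1+\eta/4)\tau\nu_rn'\big).
$$

By (B2), $f_0$ is approximated on $(0,|I_r|)$ by a polynomial of degree at most $\nu_rn$, with error at most $C\exp(C\lambda+C\gamma n-c_3n)$. Here $c_3>0$ does not depend on $\gamma$. The same holds on $(-|I_{r-1}|,0)$ with degree at most $\nu_{r-1}n$. Fix $\gamma$ so that $C\gamma\le c_3/2$.

Extend the two polynomials by zero, add them, and let $\phi$ be the $2$-periodization of the sum. Then $\phi\in\mathrm T_n$, including when $l=0$. We have $|f_0(y)|\le e^{C\lambda-\gamma ny^2}$ on $\mathbb R$. For small $d_0$ it follows that

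$$
\|\phi-f_1\|_\infty+|f_1(d)-f_0(d)|\le Ce^{-cn}\le Cm^{-1/2},\qquad\|\phi\|_\infty\le e^{C\lambda}. \tag{3.1}
$$

*The data.* The transform $\hat f_0$ is the convolution of $\hat\Phi(\cdot/\omega')/\omega'$ with the Gaussian probability density of variance $2\gamma n$. For $|\xi|\le\omega$, Lemma 3.1(ii) gives

$$
|\hat f_0(\xi)|\le\frac1{\omega'}\Big(C\lambda^2+2e^{C\lambda-\epsilon^2\omega^2/(4\gamma n)}\Big)\le\frac{C\lambda^2}\omega ,
$$

because $\omega^2/n\ge cn$. The Fourier coefficients of $f_1$ have modulus $|\hat f_0(\pi j)|/\sqrt2$. Together with (3.1), this yields $\sqrt m\,\|\mathcal P_m\phi\|\le C\lambda^2$.

*The value at $x$.* By Lemma 3.1(iii),

$$
|f_0(d)|=|\Phi(\lambda\sigma_0)|e^{-\gamma nd^2}\ge e^{c\lambda-\gamma nd^2}.
$$

Since $nd^2\le C\lambda d^{3/2}$, (3.1) gives $|\phi(x)|\ge e^{c\lambda/2}$ when $d_0$ is small and $\lambda$ is large. Dividing $\phi$ by $\phi(x)$ completes the proof. ∎

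Theorem 1.2(ii) follows at once, since the spaces $\mathrm T_n$ are nested.

### 3.3 The pointwise barrier

*Proof of Theorem 1.5.* Let $R$ have condition number at most $K$, and worst-case error $e_R$ on $\mathcal A$ at $x$. Suppose that $\phi/M\in\mathcal A$ for some $M>0$. Comparing $\phi/M$ with the zero function gives

$$
|\phi(x)|\le2Me_R+K\sqrt m\,\|\mathcal P_m\phi\|. \tag{3.2}
$$

For (ii), take $\phi$ from Proposition 3.2 with $\eta/2$ in place of $\eta$. By (B1) we may take

$$
M=\exp\big((1+\eta/2)N_m(x)+Cmd\big).
$$

If the constant $c$ in the theorem is small enough and $md$ is large, the last term of (3.2) is at most $\frac12$. Hence $e_R\ge1/(4M)$. Since $md\le C\sqrt d\,N_m(x)$, this is at least $\exp(-(1+\eta)N_m(x))$ for small $d_0$.

For (i), let $x\in I_r$. We use the classical estimate for the Legendre Christoffel function [9]: for every $k\ge1$ there is a polynomial $p$ of degree at most $k$ with

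$$
\|p\|_{\mathrm L^2(I_r)}=1,\qquad|p(x)|^2\ge c\big(\sqrt d/k+k^{-2}\big)^{-1}.
$$

Take $k=\lceil Am\sqrt{d+1/m}\,\rceil$ with $A\geq1$. Then $|p(x)|^2\ge cAm$, so $|p(x)|\ge2K\sqrt m$ for a suitable $A=A(K)$.

Let $\phi$ equal $p$ on $I_r$ and zero elsewhere. By Nikolskii's inequality and (B1), we may take $M=Ck\rho_r^k$. Now (3.2) gives $e_R\ge1/(2M)\ge e^{-Ck}$, which proves (i). ∎

## 4 Conclusions and challenges

For $\sqrt m\ll n\ll m$, the instability of generalized sampling occupies layers of explicitly known width at the jumps. Choosing the degree locally, just below the critical value $N_m(x)$, gives one stable linear method whose exponent has the optimal order at every point. It moves from root-exponential accuracy at the jumps to exponential accuracy in the interior.

Several questions remain. At a fixed interior point the critical degree is proportional to $m$, and we have determined only the order of the optimal exponent there. Its exact value should involve an equilibrium problem constrained by the spacing of the frequencies. The constant in Corollary 1.6 is specific to Bernstein ellipses, and other regions of analyticity may require spaces other than polynomials. Finally, we have not studied the cost of evaluating $\mathcal R_m$, or its sensitivity to the edge detection errors considered in [3, §5].
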